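# The Price of Weak Coupling in Nested Multilevel Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested multilevel estimators of $\mathsf E[\max\{\mathsf E[X\mid Y],\pi(Y)\}]$ restart an approximate simulation of $X$ from a fine and a coarse approximation of $Y$. Their analysis assumes that the two restarts stay as close as their starting points. We determine how far this assumption can be relaxed. Under moment, convergence and margin conditions, we find the optimal worst-case cost of root mean square error $\varepsilon$, up to constants and over all adaptive algorithms, as a function of the quality of the coupling.

When both approximations converge faster than the Euler–Maruyama rate, cost $\varepsilon^{-2}$ is attainable exactly when a Dini-type series converges. Without coupling, the optimal cost is then $\varepsilon^{-2}(\log|\log\varepsilon|)^2$. When both converge at the Euler–Maruyama rate, the optimal cost without coupling is $\varepsilon^{-2}|\log\varepsilon|^4/(\log|\log\varepsilon|)^2$, and coupling at any exponential rate below an explicit threshold leaves this order unchanged. Matching bounds are also proved for optimal stopping with any fixed number of uncoupled stages.

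**AMS Subject Classification:** 65C05, 65Y20, 62P05

## 1 Introduction

The subject of this paper is the cost of estimating
$$U_0=\mathsf E[\max\{U_1(Y),\pi(Y)\}],\qquad U_1(Y)=\mathsf E[X\mid Y],\tag{1}$$
when the state $Y\in\mathbb R^d$ and the reward $X\in\mathbb R$ are available only through approximations $Y_\ell$ and $X_k$, of cost $2^\ell$ and $2^k$. Examples include expected shortfall and options with one early exercise date.

For exact samples, multilevel Monte Carlo (MLMC) [5] with antithetic differences attains error $\varepsilon$ at cost $O(\varepsilon^{-2})$ under moment and margin conditions [3, 6]. Approximate samples are treated in [7] and by Haji-Ali and Spence [10]. If the inner and outer corrections have second moments of order $2^{-\beta k}$ and $2^{-\theta\ell}$ with $\beta,\theta\ge1$, then [10, Theorem 3.10] gives cost $O(\varepsilon^{-2})$ for $\beta,\theta>1$ and $O(\varepsilon^{-2}|\log\varepsilon|^3)$ otherwise.

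Both [7] and [10] assume that inner simulations started from $Y_\ell$ and $Y_{\ell-1}$ can be coupled at the full outer rate. Multi-index methods [8] require more, namely mixed regularity. Such pathwise stability can fail even when $U_1$ is smooth. If $X(y)=\mathbf 1\{\xi<p(y)\}$ with $\xi$ uniform, then $U_1=p$, but $\|X(y)-X(y')\|_2=|p(y)-p(y')|^{1/2}$. A simulator whose random numbers cannot be synchronised provides no coupling at all.

We allow an arbitrary decay $\omega_\ell$ of the coupling error. With $L\asymp|\log\varepsilon|$, the results are the following.

1. Sections 3 and 4 prove that the optimal cost under Assumptions 2.1 and 2.2 is of order $\varepsilon^{-2}\Lambda(L)^2$, with $\Lambda$ given in (7). In the two extreme cases, the factor multiplying $\varepsilon^{-2}$ is:

| | coupling as in [10] | no coupling |
|---|---|---|
| $\beta,\theta>1$ | $1$ | $(\log L)^2$ |
| exactly one of $\beta,\theta$ equals 1 | $L^2$ | $L^2$ |
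| $\beta=\theta=1$ | $L^2$ | $L^4/(\log L)^2$ |

2. Corollary 4.4 locates the thresholds. For $\beta,\theta>1$, the exponential decay of $\omega_\ell$ assumed in [10] can be weakened to $\sum_\ell\omega_\ell^{1-1/\beta}/\ell<\infty$, and no further. For $\beta=\theta=1$ and the bias bound of [10], any reduction of the coupling exponent invalidates the $|\log\varepsilon|^3$ bound for every algorithm.

3. Section 5 treats repeated nesting with approximate states, a direction proposed in [10]. Assume rate $\theta$ at each stage, a margin condition at each exercise date, and no coupling. Each further stage then multiplies the optimal cost by $(\log L)^2$ if $\theta>1$, and by $(L/\log L)^2$ if $\theta=1$.

Lower bounds for quadrature with level-dependent costs appear in [4]. For nested simulation with exact samples, Nguyen [11] obtains iterated logarithms from the curvature of the outer function. Here they come from the approximation of $Y$. The analyses of repeated nesting in [12, 13] assume exact transitions. Irregularly spaced levels are optimised for non-nested MLMC in [9], where they leave the order of the cost unchanged.

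## 2 Weakly Coupled Nested Sampling

### 2.1 Problem Setup

The states $Y_0,Y_1,\dots$ and $Y_\infty=Y$ are functions of one outer seed $\eta$. The inner corrections $\Delta_kX(y)=\Delta_kX(y,\xi)$ use an independent inner seed $\xi$. A typical choice is $\Delta_kX=X_k-X_{k-1}$. Put
$$U_{1,k}(y)=\sum_{i\le k}\mathsf E[\Delta_iX(y)],\qquad U_1=\lim_kU_{1,k}.$$
Fix $a\ge1$, $q>2$, $\alpha\ge1/2$ and $\beta,\theta\ge1$. The norm $\|\cdot\|_p$ is taken over both seeds.

**Assumption 2.1.** For all $k\ge0$, $0\le\ell\le\infty$, $x>0$ and $f\in\{U_1,\pi\}$,
$$\|\Delta_kX(Y_\ell)\|_2\le a2^{-\beta k/2},\qquad\|\Delta_kX(Y_\ell)\|_q\le a2^{-k/2},\tag{2}$$
$$\|U_{1,k}(Y_\ell)-U_1(Y_\ell)\|_q\le a2^{-\alpha k},\tag{3}$$
$$\|f(Y_\ell)-f(Y)\|_2\le a2^{-\theta\ell/2},\qquad\|f(Y_\ell)-f(Y)\|_q\le a2^{-\ell/2},\tag{4}$$
$$\|\pi(Y)\|_q\le a,\qquad\mathsf P[|U_1(Y)-\pi(Y)|\le x]\le ax.\tag{5}$$

The last inequality is the margin condition. Condition (4) concerns conditional means and payoffs only. Pathwise stability is measured by a fixed non-increasing sequence with $2^{-\theta\ell/2}\le\omega_\ell\le1$.

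**Assumption 2.2.** For all $k$ and $\ell\le m$,
$$\|\Delta_kX(Y_m,\xi)-\Delta_kX(Y_\ell,\xi)\|_2\le2a\,\omega_\ell.\tag{6}$$

For $\omega\equiv1$ this follows from (2), and we speak of *no coupling*. Assumptions 2.2, 3.1, 3.6 and 3.7 of [10], without their optional logarithmic factors and with couplings realised by common seeds, imply ours with $\alpha=1/2$ and $\omega_\ell=2^{-\theta\ell/2}$. Indeed, Jensen's inequality gives (3) and (4), and summing the double differences of [10] over levels gives (6).

An *algorithm* knows the parameters, $\omega$, $\pi$ and the laws of the seeds. It may evaluate $Y_\ell(\eta)$ at cost $2^\ell$ and $\Delta_kX(y,\xi)$ at cost $2^k$. All arguments, including seeds and states, may be chosen adaptively and at random. Other computation is free. Let $\mathrm{Comp}(\varepsilon)$ be the infimum of the worst-case expected cost among algorithms with root mean square error at most $\varepsilon$ on every problem satisfying both assumptions.

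Set $L=\lceil2\log_2(1/\varepsilon)\rceil$ and $g_\ell=3+\max\{0,\ \ell/(2\alpha)+2\log_2\omega_\ell\}$, and define
$$\Lambda(L)=\begin{cases}1+\sum_{\ell=1}^L\omega_\ell^{1-1/\beta}/\ell,&\beta,\theta>1,\\[2pt] L,&1=\min\{\beta,\theta\}<\max\{\beta,\theta\},\\[2pt] \sum_{\ell=0}^Lg_\ell/\log_2g_\ell,&\beta=\theta=1.\end{cases}\tag{7}$$

Throughout, $\varepsilon$ is sufficiently small. Constants in $\lesssim$ and $\asymp$ depend on the fixed parameters, but not on $\varepsilon$ or $\omega$. Since $g_0=3$ and $g_{\ell+1}\le g_\ell+1$, a bounded change in $L$ changes $\Lambda(L)$ by a bounded factor.

### 2.2 Sparse Grids of Levels

Both bounds use levels $0=n_0<\dots<n_J$, generated downwards from $n_J=L+O(1)$.

- The *geometric grid* of ratio $r>1$ has $n_{j-1}=\lfloor n_j/r\rfloor$. Thus $rn_{j-1}\le n_j<r(n_{j-1}+1)$.
- The *logarithmic grid* has $n_{j-1}=\max\{0,n_j-h_j\}$, where $h_j=\lceil2\log_2g_{n_j}\rceil$.

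Each change of outer level incurs a charge for the inner noise that fails to cancel. At level $\ell$ this charge is measured by
$$S_\ell=\sum_{0\le k\le\ell/(2\alpha)}2^{k/2}\min\{\omega_\ell,2^{-\beta k/2}\}.$$

**Lemma 2.3.** *If $\beta,\theta>1$, then on a geometric grid of any fixed ratio,*
$$1+\sum_{j=0}^J\omega_{n_j}^{1-1/\beta}\asymp1+\sum_{j=1}^JS_{n_j}\asymp\Lambda(L).$$
*If $\beta=\theta=1$, then $g_\ell-4\le S_\ell\le g_\ell+2$. On the logarithmic grid, $n_1$ is then bounded and*
$$\sum_{j=0}^Jg_{n_j}\asymp L+\sum_{j=1}^JS_{n_j}\asymp\Lambda(L).$$

*Proof.* Let $\beta>1$. The summands of $S_\ell$ grow geometrically up to $k^*=(2/\beta)\log_2(1/\omega_\ell)$ and decay geometrically afterwards. Hence
$$\sum_{k\ge0}2^{k/2}\min\{\omega_\ell,2^{-\beta k/2}\}\lesssim\omega_\ell^{1-1/\beta}.\tag{8}$$
If $k^*\le\ell/(2\alpha)$, the term $k=\lfloor k^*\rfloor$ gives $S_\ell\gtrsim\omega_\ell^{1-1/\beta}$. Otherwise $\omega_\ell^{1-1/\beta}\le2^{-(\beta-1)\ell/(4\alpha)}$, which is summable in $\ell$. On a geometric grid, $\sum_{n_{j-1}<\ell\le n_j}1/\ell$ lies between $1-1/r$ and $r$. Monotonicity of $\omega$ now gives the first claim.

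Let $\beta=1$. The summands with $k\ge k^*$ equal 1, and their number is within 1 of $g_\ell-3$. The others add up to less than 4. This proves the bounds on $S_\ell$. The inequality $n_1\le2\log_2(n_1+3)+1$ bounds $n_1$.

For $n_{j-1}<\ell\le n_j$ we have
$$g_{n_j}\lesssim\max\{3,g_{n_j}-h_j\}\le g_\ell\le g_{n_{j-1}}+h_j\le2(g_{n_{j-1}}+g_{n_j}).$$
The function $x/\log_2x$ increases for $x\ge3$. So the sum of $g_\ell/\log_2g_\ell$ over this block is $\lesssim g_{n_{j-1}}+g_{n_j}$. For $j\ge2$ the block has exactly $h_j$ elements, and the sum is $\gtrsim g_{n_j}$. Add over $j$ and use $J\lesssim L\lesssim\Lambda(L)$. ∎

## 3 Multilevel Estimate on Sparse Levels

A *schedule* is a sequence of triples $(\ell_j,k_j,n_j)$, $0\le j\le J$, starting from $(0,0,0)$. The outer level $\ell_j$ and inner level $k_j$ are non-decreasing and at most $n_j$. The work level $n_j$ is strictly increasing. Put
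$$G=U_1(Y)-\pi(Y),\qquad G_j=U_{1,k_j}(Y_{\ell_j})-\pi(Y_{\ell_j}).$$
For sample sizes $N_k$ and independent inner seeds, the inner MLMC average
$$\widehat G_j=\sum_{k\le k_j}\frac1{N_k}\sum_{n=1}^{N_k}\Delta_kX(Y_{\ell_j},\xi_{k,n})-\pi(Y_{\ell_j})\tag{9}$$
has conditional mean $G_j$ given $\eta$.

As in the low estimator of Broadie and Glasserman [2], we use separate samples to make the exercise decision and to value it. Let $\widetilde G_j$ be a copy of (9) with its own inner seeds and with $N_k=\lceil2^{n_j-k}/(n_j+1)\rceil$. Define
$$I_j=\mathbf 1\{\widetilde G_j>0\},\qquad P_j=\pi(Y_{\ell_j})+I_jG_j,\qquad P=\max\{U_1(Y),\pi(Y)\}.$$
Wrong decisions are controlled by a standard argument, found in [1] and [10, Lemma A.1].

**Lemma 3.1.** *Assume (5) and $\|\widetilde G-G\|_q\le\rho$. Let $A$ be the event $\mathbf 1\{\widetilde G>0\}\ne\mathbf 1\{G>0\}$. Then $\mathsf P[A]\lesssim\rho^{q/(q+1)}$ and $\|G\mathbf 1_A\|_2\lesssim\rho^{3q/(2q+2)}$.*

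*Proof.* On $A$ we have $|G|\le|\widetilde G-G|$. Splitting at $|G|=x$ gives $\mathsf E[|G|^p\mathbf 1_A]\le ax^{p+1}+x^{p-q}\rho^q$ for $p\in\{0,2\}$. Take $x=\rho^{q/(q+1)}$. ∎

For $j\ge1$ and $k\le k_j$, choose numbers $s_{j,k}\ge0$, not all zero, such that
$$\big\|\Delta_kX(Y_{\ell_j},\xi)-\mathbf 1\{k\le k_{j-1}\}\Delta_kX(Y_{\ell_{j-1}},\xi)\big\|_2\lesssim s_{j,k}.$$
Put $T_j=\sum_k2^{k/2}s_{j,k}$. The correction term is
$$\Gamma_j=\pi(Y_{\ell_j})+I_j\widehat G_j-\pi(Y_{\ell_{j-1}})-I_{j-1}\widehat G_{j-1}.$$
Within $\Gamma_j$, the averages $\widehat G_j$ and $\widehat G_{j-1}$ share their seeds and the sample sizes
$$N_k=\Big\lceil2^{n_j-k}\Big(\frac1{n_j+1}+\frac{2^{k/2}s_{j,k}}{T_j}\Big)\Big\rceil.\tag{10}$$
Let $\Gamma_0=\pi(Y_0)+I_0\widehat G_0$, with one inner sample. Then $\Gamma_j$ costs $O(2^{n_j})$, and $\sum_{i\le j}\mathsf E[\Gamma_i\mid\eta]=\mathsf E[P_j\mid\eta]$.

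Write
$$e_{j,p}=\|U_{1,k_j}(Y_{\ell_j})-U_1(Y)\|_p+\|\pi(Y_{\ell_j})-\pi(Y)\|_p.$$
Since $q>2$, we can fix $\delta_0>0$ such that $\gamma=(1-3\delta_0)\,3q/(2q+2)>1$. The next result allows some slack in its hypotheses so that it can be iterated in Section 5.

**Proposition 3.2.** *Assume (5). Suppose that for some $\delta\in(0,\delta_0]$, uniformly in $j\ge1$, $k$ and $\ell$,*
$$\|\Delta_kX(Y_\ell)\|_q\lesssim2^{-(1-\delta)k/2},\quad e_{j-1,q}+e_{j,q}\lesssim2^{-(1-\delta)n_j/2},\quad n_{j-1}\ge(1-\delta)n_j-O(1).\tag{11}$$
*Then, for $i\in\{j-1,j\}$,*
$$\|P_i-P\|_2\lesssim e_{i,2}+2^{-\gamma n_j/2},\qquad\|P_i-P\|_q+\|\Gamma_j\|_q\lesssim2^{-(1-3\delta)n_j/2},$$
$$\|\Gamma_j\|_2\lesssim e_{j-1,2}+e_{j,2}+T_j2^{-n_j/2}+2^{-\gamma n_j/2}.$$

*Proof.* Let $\rho=2^{-(1-3\delta)n_j/2}$. Consider an average (9) over levels $k\le n$ with $N_k\ge2^{n-k}/(n+1)$. By Minkowski's inequality, and the Marcinkiewicz–Zygmund inequality conditionally on $\eta$, its sampling error has $L^q$ norm
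$$\lesssim\sum_{k\le n}N_k^{-1/2}2^{-(1-\delta)k/2}\lesssim2^{-(1-2\delta)n/2}.$$
By (11), this is $O(\rho)$ for $n\in\{n_{j-1},n_j\}$. Hence $\|\widetilde G_i-G\|_q\lesssim\rho$, and the errors $H_i=\widehat G_i-G_i$ satisfy $\|H_i\|_q\lesssim\rho$.

Let $A_i$ be the event $I_i\ne\mathbf 1\{G>0\}$. Then
$$|P_i-P|\le|\pi(Y_{\ell_i})-\pi(Y)|+|G_i-G|+|G|\mathbf 1_{A_i}.$$
Lemma 3.1 gives the $L^2$ bound on $P_i-P$. The inequality $|G|\mathbf 1_{A_i}\le|\widetilde G_i-G|$ gives the $L^q$ bound.

Next,
$$\Gamma_j=(P_j-P_{j-1})+I_j(H_j-H_{j-1})+(I_j-I_{j-1})H_{j-1},$$
so $\|\Gamma_j\|_q\lesssim\rho$. Given $\eta$, the difference $H_j-H_{j-1}$ is a sum of independent centred terms. By (10),
$$\|H_j-H_{j-1}\|_2^2\lesssim\sum_ks_{j,k}^2/N_k\le T_j^22^{-n_j}.$$
Finally, Hölder's inequality and Lemma 3.1 give
$$\|(I_j-I_{j-1})H_{j-1}\|_2\le\mathsf P[A_{j-1}\cup A_j]^{1/2-1/q}\|H_{j-1}\|_q\lesssim\rho^{3q/(2q+2)}\le2^{-\gamma n_j/2}.\qquad∎$$

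**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, an estimator with deterministic sample sizes has root mean square error at most $\varepsilon$ and cost $O(\varepsilon^{-2}\Lambda(L)^2)$.*

*Proof.* Suppose $\|\Gamma_j\|_2\le\lambda_j2^{-n_j/2}$ with $\lambda_j>0$, and put $\lambda=\sum_j\lambda_j$. Average $\lceil2\varepsilon^{-2}\lambda\lambda_j2^{-n_j}\rceil$ independent copies of $\Gamma_j$ and sum over $j$, as in [5]. The result has mean $\mathsf E[P_J]$, variance at most $\varepsilon^2/2$, and cost
$$O(\varepsilon^{-2}\lambda^2+2^{n_J}).\tag{12}$$

By (2)–(4),
$$e_{j,q}\lesssim2^{-\ell_j/2}+2^{-\alpha k_j},\qquad e_{j,2}\lesssim2^{-\theta\ell_j/2}+\min\{2^{-\alpha k_j},2^{-\beta k_j/2}\}.$$
For $k>k_{j-1}$ take $s_{j,k}=2^{-\beta k/2}$. For $k\le k_{j-1}$ take $s_{j,k}=\min\{\omega_{\ell_{j-1}},2^{-\beta k/2}\}$, or zero if $\ell_j=\ell_{j-1}$. Fix a ratio $1<r\le1/(1-\delta_0)$ that is smaller than each of $\beta,\theta$ exceeding 1.

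Each schedule below satisfies
$$\min\{\ell_{j-1},\,2\alpha k_{j-1}\}\ge(1-\delta_0)n_j-O(1),$$
so (11) holds with $\delta=\delta_0$. Each also has $e_{J,2}\lesssim2^{-n_J/2}$, so some $n_J=L+O(1)$ makes the bias at most $\varepsilon/2$. By Proposition 3.2, it remains to show that
$$\sum_{j=1}^J(O_j+T_j)\lesssim\Lambda(L),\qquad\text{where }O_j=2^{n_j/2}(e_{j-1,2}+e_{j,2}).$$

*Case $\beta,\theta>1$.* Take $\ell_j=k_j=n_j$ on the geometric grid. Then $O_j\lesssim2^{-(\min\{\beta,\theta\}-r)n_{j-1}/2}$ is summable. By (8),
$$T_j\lesssim\omega_{n_{j-1}}^{1-1/\beta}+\sum_{n_{j-1}<k\le n_j}2^{(1-\beta)k/2}.$$
Apply Lemma 2.3.

*Case $\theta=1<\beta$.* Take $\ell_j=k_j=n_j=j$. Then $O_j+T_j\lesssim1$.

*Case $\beta=1<\theta$.* Take $k_j=n_j=j$. Let $\ell_j$ be the largest point not exceeding $j$ of the geometric grid ending at $J$. Then $\ell_{j-1}>j/r-1$, so $O_j\lesssim1$. We have $T_j\le j+1$ at grid points and $T_j=1$ elsewhere. The total is $O(L)$.

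*Case $\beta=\theta=1$.* Take $\ell_j=n_j$ on the logarithmic grid and $k_j=\lfloor n_j/(2\alpha)\rfloor$. Then $O_j\lesssim2^{h_j/2}\lesssim g_{n_j}$ and $T_j\le S_{n_{j-1}}+h_j\lesssim g_{n_{j-1}}+g_{n_j}$. Apply Lemma 2.3. ∎

## 4 Lower Bounds

The hard problems are built from a finite table $Z\sim\mathcal N(\tau w,I)$, where $w$ is a fixed vector and $\tau\in\{0,\tau_1\}$. Each query reveals at most one linear functional of $Z$. Lemma A.1 gives $\mathrm{Comp}(\varepsilon)\gtrsim\tau_1^{-2}$ provided the problems satisfy the assumptions, the two values of $U_0$ are separated by $10\varepsilon$, and the following holds almost surely.

> **(F)** After any run of cost $N$, there is a vector $w'$ with $|w'|^2\le2N$ at which every queried functional takes the same value as at $w$.

The vector $w'$ may be chosen with hindsight, which is how adaptivity is handled.

### 4.1 A Common Framework

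Let $\eta=(B,i)$, with $B$ uniform on $[-1,1]$. Let $i$ and $\xi$ be uniform on $\{1,\dots,K\}$, with all three variables independent. States lie in $\mathbb R^2$ and have first coordinate $B$. We take $\pi(b,v)=b$, and $\Delta_kX$ will not depend on $b$. Then (5) holds for every table, and
$$U_0=\mathsf E[\psi(U_1(Y))],\qquad\psi(u)=\mathsf E[\max\{u,B\}].$$

Each construction has a small scale constant $c>0$ and an associated number $\Sigma\ge1$. As $K\to\infty$, the law of large numbers will give $U_0\to u(\tau)=\mathsf E[\psi(c\tau\Sigma+W)]$ in probability. Here $W$ is a centred, possibly degenerate, Gaussian whose law does not depend on $\tau$. Since $\psi$ is convex and $\mathsf E[\psi'(W)]=1/2$, the choice
$$\tau_1=20\varepsilon/(c\Sigma)$$
gives $u(\tau_1)-u(0)\ge10\varepsilon$. The resulting bound is $\mathrm{Comp}(\varepsilon)\gtrsim\varepsilon^{-2}\Sigma^2$.

Let $L'=L+O(1)$ be the largest integer with $2^{L'/2}\le c/(20\varepsilon)$, so that $\tau_1\le2^{-L'/2}$. The entries of $w$ will lie in $[0,2^{L'/2}]$. Every table entry therefore has mean in $[0,1]$ and bounded $L^q$ norm.

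We will have $Y_\ell=Y$ for $\ell\ge L'$ and $\Delta_kX=0$ for $k>L'$. Thus (2)–(4) and (6) reduce to finitely many inequalities. As $K\to\infty$, their left sides converge in probability to the corresponding norms under the Gaussian law, with each average over $\xi$ replaced by an expectation. It suffices to bound these limits by $O(c)$ times the required rates, and then to fix $c$ small.

### 4.2 A Single Hierarchy

**Proposition 4.1.** *We have $\mathrm{Comp}(\varepsilon)\gtrsim\varepsilon^{-2}$. If $\min\{\beta,\theta\}=1$, then $\mathrm{Comp}(\varepsilon)\gtrsim\varepsilon^{-2}L^2$.*

*Proof.* First take $z_{i,m}\sim\mathcal N(\tau2^{m/2},1)$ and
$$Y_\ell=\Big(B,\ c\sum_{m\le\min\{\ell,L'\}}2^{-\theta m/2}z_{i,m}\Big),\qquad\Delta_0X(b,v)=v,$$
with all other corrections zero. Geometric summation gives (2)–(4). It also gives (6), because $\omega_\ell\ge2^{-\theta\ell/2}$. Here $\Sigma=\sum_{m\le L'}2^{(1-\theta)m/2}$.

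Next take $z_{k,\xi}\sim\mathcal N(\tau2^{k/2},1)$ and
$$Y_\ell=(B,0),\qquad\Delta_kX(y,\xi)=c\,2^{-\beta k/2}z_{k,\xi}\,\mathbf 1\{k\le L'/(2\alpha)\}.$$
Conditions (2), (4) and (6) are immediate. Condition (3) holds because each nonzero correction has limiting mean at most $c\tau\le c2^{-\alpha k}$. Here $\Sigma=\sum_{k\le L'/(2\alpha)}2^{(1-\beta)k/2}$.

In both cases, let $w'$ equal $w$ on the entries involved in some query, and zero elsewhere. A query of cost $2^m$ adds at most $2^{m+1}$ to $|w'|^2$, which proves (F). ∎

### 4.3 The Interaction of the Two Hierarchies

In the next construction, each step of the outer grid adds a hidden increment to $U_1$ and replaces the inner noise by fresh noise. A shift in the latest increment of a scenario can be mistaken for inner noise. Shifts in its earlier increments are paid for by the cost of refining that scenario.

**Proposition 4.2.** *Suppose a grid $0=n_0<\dots<n_J=L'$ satisfies*
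$$S_{n_j}\lesssim2^{(n_j-\theta n_{j-1})/2},\qquad1\le j\le J.\tag{13}$$
*Then $\mathrm{Comp}(\varepsilon)\gtrsim\varepsilon^{-2}\big(\sum_{j=1}^JS_{n_j}\big)^2$.*

*Proof.* Put $\Sigma=\sum_{j=1}^JS_{n_j}$. By Proposition 4.1 we may assume $\Sigma\ge1$.

*Construction.* Draw independent *keys* $v_{i,j}$, uniform on $(0,1)$, for $i\le K$ and $1\le j\le J+1$. Let $j(\ell)$ be the number of grid points not exceeding $\ell$, and set $Y_\ell=(B,v_{i,j(\ell)})$. For $j\le J$ define
$$\sigma_{j,k}=\min\{\omega_{n_j},2^{-\beta k/2}\}\,\mathbf 1\{k\le n_j/(2\alpha)\},$$
and put $\sigma_{J+1,k}=0$. The table consists of independent variables $\zeta_{i,j}\sim\mathcal N(\tau2^{n_j/2},1)$, $j\le J$, and $z_{i,j,k,\xi}\sim\mathcal N(0,1)$. Define
$$\Delta_kX((b,v_{i,j}),\xi)=c\sum_{m=1}^{\min\{j,J\}}\sigma_{m,k}2^{(k-n_m)/2}\zeta_{i,m}+c\,\sigma_{j,k}z_{i,j,k,\xi},\tag{14}$$
and let $\Delta_kX$ vanish when the second coordinate is not a key.

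Almost surely, an algorithm queries only keys that it has already received. To see this, run it with the answer zero at every other point. The unreceived keys then remain independent and uniform given the history, so each query hits one with probability zero. Until such a hit, this run agrees with the true one.

*The assumptions.* If $\sigma_{m,k}\ne0$, then $n_m\ge2\alpha k\ge k$. The factors $2^{(k-n_m)/2}$ that occur in (14) therefore have bounded sum over $m$. The $L^q$ norm of (14) is thus $O(c2^{-\beta k/2})$, which gives (2).

The difference in (6) involves only coefficients $\sigma_{j,k}$ with $j\ge j(\ell)$. If such a coefficient is nonzero, then $n_j>\ell$ and hence $\sigma_{j,k}\le\omega_\ell$. This gives (6).

Averaging over $\xi$ removes the last term of (14) in the limit. Since $\sigma_{m,k}2^{k/2}\le1$, the remaining term has norm
$$\lesssim c\sum_{m:\,n_m\ge2\alpha k}2^{-n_m/2}\lesssim c2^{-\alpha k}.$$
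Summing tails gives (3).

Summing over all $k$ instead shows that $U_1(Y_\ell)$ has the limit
$$c\sum_{m=1}^{\min\{j(\ell),J\}}S_{n_m}2^{-n_m/2}\zeta_{i,m}.$$
The terms present for $Y$ and absent for $Y_\ell$ have $n_{m-1}>\ell$. By (13), their total norm is $O(c2^{-\theta\ell/2})$, which gives (4). The full sum has mean $c\tau\Sigma$, as required.

*Property (F).* The vector $w$ has entry $2^{n_j/2}$ at $\zeta_{i,j}$ and zero at every $z$. For each scenario $i$ used in the run, let $j_i$ be the largest index of a received key. Give $w'$ the following entries, and zeros elsewhere:

- $2^{n_j/2}$ at $\zeta_{i,j}$, for $j<j_i$;
- $2^{k/2}$ at $z_{i,j_i,k,\xi}$, for each inner query $(k,\xi)$ made at the key $v_{i,j_i}$.

At a key with $j<j_i$ or $j=J+1$, the two vectors agree on all entries that affect (14). At $j=j_i\le J$, the vector $w'$ omits the contribution $c\sigma_{j,k}2^{k/2}$ of $\zeta_{i,j}$. Its $z$ entry restores exactly that amount. So all queried functionals agree.

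The $\zeta$ entries of scenario $i$ contribute at most $2\cdot2^{n_{j_i-1}}$ to $|w'|^2$, and obtaining $v_{i,j_i}$ cost at least $2^{n_{j_i-1}}$. Each $z$ entry contributes the cost of its query. Hence $|w'|^2\le2N$. ∎

**Theorem 4.3.** *For the class defined by Assumptions 2.1 and 2.2,*
$$\mathrm{Comp}(\varepsilon)\asymp\varepsilon^{-2}\Lambda(L)^2.$$

*Proof.* Theorem 3.3 is the upper bound. If exactly one of $\beta,\theta$ equals 1, the lower bound is Proposition 4.1.

If $\beta,\theta>1$, the geometric grid of ratio $\theta$ satisfies (13), since $S_\ell\lesssim1$ by (8). If $\beta=\theta=1$, the logarithmic grid satisfies (13), since $S_{n_j}\le2g_{n_j}\le2\cdot2^{h_j/2}$ and $n_1$ is bounded. In both cases, combine Propositions 4.1 and 4.2 with Lemma 2.3. ∎

Evaluating (7) gives the thresholds.

**Corollary 4.4.** *Consider the class defined by Assumptions 2.1 and 2.2.*

1. *Let $\beta,\theta>1$. Then $\mathrm{Comp}(\varepsilon)=O(\varepsilon^{-2})$ if and only if $\sum_{\ell\ge1}\omega_\ell^{1-1/\beta}/\ell<\infty$. With no coupling, $\mathrm{Comp}(\varepsilon)\asymp\varepsilon^{-2}(\log|\log\varepsilon|)^2$.*
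2. *Let $\beta=\theta=1$ and $\omega_\ell=2^{-\kappa\ell/2}$ with $0\le\kappa\le1$. Then*
$$\mathrm{Comp}(\varepsilon)\asymp\varepsilon^{-2}\begin{cases}|\log\varepsilon|^2,&2\alpha\kappa\ge1,\\ |\log\varepsilon|^4/(\log|\log\varepsilon|)^2,&2\alpha\kappa<1.\end{cases}$$

**Remark 4.5.** In the first case, $\omega_\ell\asymp(\log\ell)^{-s}$ suffices exactly when $s>\beta/(\beta-1)$. This is only a doubly logarithmic decay in the step size.

In the second case, the hypotheses of [10] correspond to $\alpha=1/2$ and $\kappa=1$, which lies exactly on the threshold. Under those hypotheses, one logarithm can be removed from the bound of [10], and no more. If the conditional bias has order $\alpha=1$, the threshold moves to $\kappa=1/2$. This is the rate produced by the indicator example of Section 1.

## 5 Repeated Nesting

Fix $D\ge2$. For $1\le t\le D$, let $\Phi^t_\ell(y,\eta_t)$ approximate a transition $\Phi^t_\infty(y,\eta_t)$ at cost $2^\ell$. The seeds of different stages are independent. Given payoffs $\pi_t$, define
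$$V_D=\pi_D,\qquad U_{t-1}(y)=\mathsf E[V_t(\Phi^t_\infty(y))],\qquad V_t=\max\{U_t,\pi_t\}\quad(1\le t<D).$$
The target is the optimal stopping value $U_0(y_0)$. Call a random state *reachable at time $t$* if it has the form $\Phi^t_{m_t}\circ\dots\circ\Phi^1_{m_1}(y_0)$ for deterministic levels $m_s\le\infty$.

**Assumption 5.1.** For each $t$ and each state $Q$ reachable at time $t-1$, the variables $Y_\ell=\Phi^t_\ell(Q)$ satisfy (4) and (5) with $(U_t,\pi_t)$ in place of $(U_1,\pi)$. For $t=D$, only the conditions on $\pi_D$ alone are imposed.

No coupling between different starting states is assumed. Define $\mathrm{Comp}_D(\varepsilon)$ as before, allowing evaluations of each $\Phi^t_\ell$ at arbitrary arguments. Constants may now depend on $D$.

**Theorem 5.2.** *For fixed $D\ge2$ and the class defined by Assumption 5.1,*
$$\mathrm{Comp}_D(\varepsilon)\asymp\varepsilon^{-2}\begin{cases}(\log L)^{2D-2},&\theta>1,\\ L^{2D}/(\log L)^{2D-2},&\theta=1.\end{cases}$$

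*Proof of the upper bound.* Put $\delta_t=3^{-t}\delta_0$ and $\theta'=\min\{\theta,\gamma\}$.

- If $\theta>1$, use a geometric grid of ratio $1<r\le\min\{\theta',1/(1-\delta_D)\}$. Then $J\lesssim\log L$. Set $M=1$.
- If $\theta=1$, use the logarithmic grid with $g_\ell=\ell+3$. Then $J\lesssim L/\log L$. Set $M=L$.

In both cases $2^{(n_j-\theta'n_{j-1})/2}\lesssim M$ and $n_{j-1}\ge(1-\delta_D)n_j-O(1)$.

By backward induction on $t<D$, we construct corrections $\Delta^t_k(y)$, $k\le n_J$, of cost $O(2^k)$. Uniformly over states $Q$ reachable at time $t$, they will satisfy
$$\|\Delta^t_k(Q)\|_2\lesssim\lambda^t_k2^{-k/2},\qquad\sum_k\lambda^t_k\lesssim MJ^{D-1-t},\qquad\|\Delta^t_k(Q)\|_q\lesssim2^{-(1-\delta_t)k/2}.$$
Their biases $b_j=U_t(Q)-\sum_{k\le n_j}\mathsf E[\Delta^t_k(Q)\mid Q]$ will satisfy
$$\|b_j\|_2\lesssim2^{-\theta'n_j/2},\qquad\|b_{j-1}\|_q+\|b_j\|_q\lesssim2^{-(1-\delta_t)n_j/2}.$$
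For $t=D-1$, take the successive differences of $\pi_D(\Phi^D_k(y))$, with $\lambda^t_k=2^{(1-\theta)k/2}$.

For the induction step, let $Q$ be reachable at time $t-1$. Apply Section 3 to $Y_\ell=\Phi^t_\ell(Q)$, counting $Q$ as part of the outer seed. Use the inner corrections $\Delta^t_k$, the schedule $\ell_j=k_j=n_j$, and $s_{j,k}=\lambda^t_k2^{-k/2}$, which is valid by the triangle inequality.

Each $Y_\ell$ is reachable at time $t$. The induction hypothesis and (4) therefore give (11) with $\delta=\delta_t$, and $e_{j,2}\lesssim2^{-\theta'n_j/2}$. Define $\Delta^{t-1}_{n_j}=\Gamma_j$, and $\Delta^{t-1}_k=0$ off the grid. The new biases are $\mathsf E[P-P_j\mid Q]$. Proposition 3.2 gives all the required bounds, with $\lambda^{t-1}_{n_j}=M+\sum_k\lambda^t_k$.

At $t=0$, the allocation leading to (12) has cost $O(\varepsilon^{-2}M^2J^{2D-2})$. ∎

*Proof of the lower bound.* Define $n_0=0$ and
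$$n_p=\lceil\theta n_{p-1}+2D\log_2L\rceil,\qquad\sigma_p=L^D2^{-n_p/2}\le2^{-\theta n_{p-1}/2}.$$
Let $R$ be the largest integer with $\theta n_{DR}\le L/2$. If $\theta>1$, then $R\asymp\log L$, and we set $k_*=0$. If $\theta=1$, then $R\asymp L/\log L$, and we set $k_*=n_R\asymp L$. Put
$$o_t=(D-t)R,\qquad\Lambda_s=(k_*+1)R^{s-1}.$$
We must show that $\mathrm{Comp}_D(\varepsilon)\gtrsim\varepsilon^{-2}\Lambda_D^2$.

*Construction.* We use a tree of depth $D-1$. Each node $\nu$ carries a hidden value $\mu(\nu)$, and each node other than the root has an independent uniform key. The root is $y_0$ and has value $\tau\Lambda_D$. For $t<D$, a node $\nu$ of depth $t-1$ has children $(\nu,i,j)$, where $i\le K$ and $0\le j\le R$, with
$$\mu(\nu,i,j)=\sum_{p=1}^j\Big(\frac{\mu(\nu)}R+\sigma_{o_t+p}\,\zeta_{\nu,i,p}\Big).$$

At $\nu$ and seed $(B,i)$, the map $\Phi^t_\ell$ returns $B$ and the key of $(\nu,i,j)$. Here $j$ counts the $p\in\{1,\dots,R\}$ with $n_{o_t+p-1}\le\ell$. At a node of depth $D-1$, the map $\Phi^D_\ell$ returns
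$$\Big(c\sum_{k\le\min\{\ell,k_*\}}\Big(\frac{\mu(\nu)}{k_*+1}+2^{-k/2}z_{\nu,i,k}\Big),\ 0\Big).$$
The maps ignore the first coordinate of their argument and vanish away from nodes of the appropriate depth. Every payoff is $\pi_t(b,v)=b$.

All $\zeta$ and $z$ are independent standard normals. The root value is equivalent to a shift in the means of the first-stage $\zeta$, so the table has the form $\mathcal N(\tau w,I)$. As before, unreceived keys are almost surely never queried.

*Values.* Let $F_{D-1}(x)=cx$ and $F_{t-1}(x)=\mathsf E[\psi(F_t(x+W_t))]$, where $W_t\sim\mathcal N(0,\sum_{p=1}^R\sigma_{o_t+p}^2)$. By backward induction and the conditional law of large numbers, $U_t(\nu)-F_t(\mu(\nu))\to0$ in $L^q$ as $K\to\infty$.

Each $F_t$ is non-decreasing and $c$-Lipschitz, and $F_t(x)\ge cx$. Since $\mathsf P[W_t\ge0]=1/2$ and $\psi'\ge1/2$ on $[0,\infty)$, induction gives $F_0'\ge c4^{-D}$ on $[0,\infty)$. Thus $\tau_1=10\cdot4^D\varepsilon/(c\Lambda_D)$ separates the limiting values by at least $10\varepsilon$.

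*The assumption.* The root value is $O(\varepsilon)$, so it is at most $2^{-L/4}\le2^{-\theta n_{o_0}/2}$. By induction, $\|\mu(\nu)\|_q\lesssim2^{-\theta n_{o_t}/2}$ at depth $t$.

If level $\ell$ at stage $t<D$ selects $j<R$, then $\ell<n_{o_t+j}\le n_{o_{t-1}}$. Consequently
$$\|\mu(\nu,i,R)-\mu(\nu,i,j)\|_q\lesssim2^{-\theta n_{o_{t-1}}/2}+\sum_{p>j}\sigma_{o_t+p}\lesssim2^{-\theta\ell/2}.$$
Since $F_t$ is $c$-Lipschitz, this gives (4) in the limit. The fresh variable $B$ gives (5).

At stage $D$ the payoff has norm $O(c)$. Its error vanishes unless $\theta=1$ and $\ell<n_R$. In that case the error is $O(c(2^{-n_R/2}+2^{-\ell/2}))=O(c2^{-\ell/2})$. There are finitely many distinct conditions, so for small $c$ Assumption 5.1 holds with probability tending to one as $K\to\infty$.

*Property (F).* Fix a run, and let $N(\nu)$ be the cost of its queries at $\nu$ and the descendants of $\nu$. We prove the following claim by backward induction on the depth $t$ of $\nu$.

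> The effect on these queries of adding $x$ to $\mu(\nu)$ can be reproduced by changing the table entries attached to $\nu$ and its descendants by a vector of squared length at most $2x^2N(\nu)/\Lambda_{D-t}^2$.

At depth $D-1$, add $x2^{k/2}/\Lambda_1$ to each $z_{\nu,i,k}$ involved in a query. A geometric sum gives the bound.

Now let $\nu$ have depth $t-1$, with $t<D$. For each seed index $i$ used at $\nu$, let $j_i$ be the largest child index reached. If $j_i=0$, no change is needed. Otherwise, add $x/(R\sigma_{o_t+p})$ to $\zeta_{\nu,i,p}$ for $p<j_i$. The squared length of this change is at most
$$\frac{2x^2\,2^{n_{o_t+j_i-1}}}{(RL^D)^2}\le\frac{2x^2\,2^{n_{o_t+j_i-1}}}{\Lambda_{D-t+1}^2},$$
and reaching child $j_i$ cost at least $2^{n_{o_t+j_i-1}}$.

All children with $j<j_i$ now have the desired values, while child $j_i$ is short by $x/R$. Apply the induction hypothesis to that child and use $R\Lambda_{D-t}=\Lambda_{D-t+1}$. These changes involve disjoint entries, so their squared lengths add. This proves the claim.

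At the root, $x=\Lambda_D$ gives (F). Lemma A.1 yields $\mathrm{Comp}_D(\varepsilon)\gtrsim\tau_1^{-2}\asymp\varepsilon^{-2}\Lambda_D^2$. ∎

## 6 Conclusion

The stability hypothesis of [10] plays different roles in the two main regimes. Above the Euler–Maruyama rate, some coupling is necessary for cost $\varepsilon^{-2}$, but a suitable doubly logarithmic modulus is enough. At the Euler–Maruyama rate there is a sharp exponent, below which the cost has the same order as with no coupling. Deterministic sample sizes attain the optimal order in every case.

These are worst-case results for abstract classes of simulators. The hard problems depend on $\varepsilon$ and are irregular in the state, so a particular SDE, or a smooth problem in low dimension, may be cheaper. We also assume that any two outer levels can be generated from one seed. The corresponding question for the antithetic outer triples of [10, Section 4] is not settled here.

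## References

1. R. Avikainen. On irregular functionals of SDEs and the Euler scheme. *Finance Stoch.* 13, 2009.
2. M. Broadie and P. Glasserman. Pricing American-style securities using simulation. *J. Econom. Dynam. Control* 21, 1997.
3. K. Bujok, B. M. Hambly and C. Reisinger. Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives. *Methodol. Comput. Appl. Probab.* 17, 2015.
4. J. Creutzig, S. Dereich, T. Müller-Gronbach and K. Ritter. Infinite-dimensional quadrature and approximation of distributions. *Found. Comput. Math.* 9, 2009.
5. M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 2008.
6. M. B. Giles and T. Goda. Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. *Stat. Comput.* 29, 2019.
7. M. B. Giles, A.-L. Haji-Ali and J. Spence. Efficient risk estimation for the credit valuation adjustment. arXiv:2301.05886.
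8. A.-L. Haji-Ali, F. Nobile and R. Tempone. Multi-index Monte Carlo: when sparsity meets sampling. *Numer. Math.* 132, 2016.
9. A.-L. Haji-Ali, F. Nobile, E. von Schwerin and R. Tempone. Optimization of mesh hierarchies in multilevel Monte Carlo samplers. *Stoch. PDE Anal. Comput.* 4, 2016.
10. A.-L. Haji-Ali and J. Spence. Nested multilevel Monte Carlo with biased and antithetic sampling. arXiv:2308.07835.
11. S. P. Nguyen. Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.
12. Y. Sun, G. Wang and J. Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120.
13. Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. arXiv:2301.04095.
14. J. F. Traub, G. W. Wasilkowski and H. Woźniakowski. *Information-Based Complexity.* Academic Press, 1988.

## A General Gaussian Lower Bound

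The following lemma combines Le Cam's two-point method with the classical treatment of adaptive linear information under Gaussian measures [14].

**Lemma A.1.** *Fix a class of problems and $\varepsilon,\tau_1>0$. For each $K$ and $\tau\in\{0,\tau_1\}$, let a problem be built from a finite table $Z\sim\mathcal N(\tau w,I)$ and independent keys. The building rule and the law of the keys do not depend on $\tau$, and the payoffs and seed laws are deterministic. Suppose that:*

1. *as $K\to\infty$, the problem belongs to the class with probability tending to one;*
2. *its value converges in probability to a constant $u(\tau)$, with $u(\tau_1)-u(0)\ge10\varepsilon$;*
3. *given the keys, each answer is a function of one linear functional of $Z$, and (F) holds almost surely for every algorithm.*

*Then every algorithm with root mean square error at most $\varepsilon$ on the class has worst-case expected cost at least $1/(32\tau_1^2)$.*

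*Proof.* Let $N$ be the worst-case expected cost. Stop the algorithm before its cost exceeds $16N$. Guess $\tau$ by comparing its output with the midpoint of $u(0)$ and $u(\tau_1)$, guessing arbitrarily if it was stopped.

On a problem in the class, Markov's inequality bounds the probability of stopping by $1/16$. It also bounds the probability of an error of at least $4\varepsilon$ by $1/16$. The guess is therefore wrong with probability at most $1/8+o(1)$ under either hypothesis. For large $K$, the two laws of the run have total variation distance at least $1/2$. By Pinsker's inequality, their relative entropy is at least $1/2$.

For an upper bound on this entropy, reveal the keys, the algorithm's randomness and the values of the queried functionals. There are at most $16N$ queries. Apply Gram–Schmidt to their coefficient vectors as they arrive, obtaining $f_1,f_2,\dots$, with $f_s=0$ for a redundant query.

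Each $f_s$ is determined by the past. If it is nonzero, then $\langle f_s,Z\rangle$ is conditionally $\mathcal N(\tau\langle f_s,w\rangle,1)$. The chain rule, (F) and Bessel's inequality bound the relative entropy by
$$\frac{\tau_1^2}2\,\mathsf E_0\sum_s\langle f_s,w\rangle^2=\frac{\tau_1^2}2\,\mathsf E_0\sum_s\langle f_s,w'\rangle^2\le16N\tau_1^2,$$
where $\mathsf E_0$ denotes expectation under $\tau=0$. Hence $N\ge1/(32\tau_1^2)$. ∎
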